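# Identifiability of rough, fuzzy and evidential clusterings from distributional measures, up to a bounded number of objects

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional measures compare soft clusterings through the belief functions they induce on the partitions of the data. Passing to partitions discards the cluster labels, and we ask what else is lost. We prove that two evidential clusterings with $k$ labels that induce the same belief function agree, after one relabelling, on all but a number of objects bounded in terms of $k$ alone. No separation or genericity assumption is needed. For rough clusterings, the largest possible number of exceptional objects is exactly $k(k-1)$; the proof rests on a rainbow form of the Frobenius–König theorem. For fuzzy clusterings it is exactly $2k-2$. For evidential clusterings with at most $f$ focal sets it is $O(k^4+fk\log k)$. This is optimal up to a factor polynomial in $k$ whenever $f$ is at most Landau's function of $k$, so no bound polynomial in $k$ holds for all evidential clusterings. By contrast, if possibilistic clusterings with $k\ge3$ labels are represented through the minimum t-norm, every object can be exceptional.

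*Key words:* Soft clustering, Belief functions, Rough clustering, Identifiability, Comparison

## 1. Introduction

A soft clustering describes, object by object, the uncertainty about an assignment to clusters. The description is a set of labels in rough clustering, a probability distribution in fuzzy clustering, and a mass function in evidential clustering [4].

Campagner, Ciucci and Denœux proposed to combine these local descriptions into a single belief function on hard clusterings. On this basis they defined *distributional measures* [2] and *transport-theoretic measures* [3], which lift any metric on partitions to soft clusterings.

Both constructions see a soft clustering only through the belief function that it induces on *partitions*. They are therefore blind to a renaming of the clusters, as they should be. They are, however, blind to more. For instance, a rough clustering that forbids one label to one object, and allows everything else, is compatible with the same partitions as one that forbids nothing. This raises the following question:

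*If no distributional measure can tell two soft clusterings apart, on how many objects can they differ after the best relabelling?*

The answer determines whether a transport-theoretic distance of zero means what a user would expect. It also determines whether object-level information, such as which objects are ambiguous, survives in the representation. In this article, we show that the number of exceptional objects is bounded independently of the number $n$ of objects, and that its dependence on the number $k$ of labels separates the main formalisms. Table 1 summarizes the results. There, $g(k)$ is Landau's function, the largest order of a permutation of $k$ elements, which satisfies $\ln g(k)\sim\sqrt{k\ln k}$ [9].

**Table 1:** Largest number of exceptional objects, for $k\geq2$ labels and $n$ large enough. All rows but the last use the product representation (2) below.

| Family | Lower bound | Upper bound |
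|---|---|---|
| Fuzzy | $2k-2$ | $2k-2$ |
| Rough | $k(k-1)$ | $k(k-1)$ |
| Possibilistic (consonant masses) | $k(k-1)$ | $O(k^4)$ |
| Evidential, at most $f$ focal sets | $f/k-1$, if $f\le g(k)$ | $O(k^4+fk\log k)$ |
| Evidential | $g(k)-1$ | $O(2^kk\log k)$ |
| Possibilistic (minimum t-norm), $k\ge3$ | $n$ | $n$ |

We make three main contributions. First, we solve the problem exactly for rough clusterings, by means of a combinatorial lemma of independent interest. Second, we solve it exactly for fuzzy clusterings. Here the upper bound also follows from known results on tensors, and the contribution is a matching construction. Finally, we combine the two arguments to treat all evidential clusterings. The bounds in the third, fourth and fifth rows of Table 1 do not match, and we leave the exact values open.

Section 2 gives the background and states the problem formally. Rough and fuzzy clusterings are studied in Sections 3 and 4, and evidential and possibilistic clusterings in Section 5. Section 6 concludes.

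## 2. Background and Related Work

Notation is fixed in Section 2.1 and indistinguishability is defined in Section 2.2. Earlier work on identifiability is discussed in Section 2.3.

### 2.1. Background on Clustering

Let $X$ be a set of $n$ objects and $\Omega=\{1,\dots,k\}$, $k\ge2$, a set of labels. The letters $\sigma,\pi,\tau,\theta$ denote permutations of $\Omega$. A *hard clustering* is a map $C:X\to\Omega$, and $[C]$ is the partition of $X$ that it defines. Labels may be left unused, so two clusterings can always be given the same label set.

A *rough clustering* $R$ assigns a nonempty set $R(x)\subseteq\Omega$ to each object. A hard clustering $C$ is *compatible* with $R$ if $C(x)\in R(x)$ for all $x$. We write $\mathcal C(R)$ for the set of such $C$, and $[R]=\{[C]:C\in\mathcal C(R)\}$. Thus

$$[C]\in[R]\iff\text{there is }\pi\text{ such that }\pi C(x)\in R(x)\text{ for all }x.\tag{1}$$

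For $Y\subseteq X$, the set $[R|_Y]$ consists of the restrictions to $Y$ of the members of $[R]$. In particular, it is determined by $[R]$.

An *evidential clustering* is a family $M=\{m_x\}_{x\in X}$ of mass functions on $\Omega$, that is, of probability distributions on the nonempty subsets of $\Omega$. A set $A$ is *focal* for $m_x$ if $m_x(A)>0$, and focal for $M$ if it is focal for some $m_x$. Three special cases are of interest:

- $M$ is *rough* if each $m_x$ has a single focal set.
- $M$ is *fuzzy* if all focal sets are singletons. We then write $\mu_x(i)=m_x(\{i\})$.
- $M$ is *possibilistic* if each $m_x$ is consonant, meaning that its focal sets are nested. Such a mass function is determined by its contour function $pl_x(i)=\sum_{A\ni i}m_x(A)$ [11].

### 2.2. Distributional Representation and Indistinguishability

The distributional representation of $M$ [2, 3] is the law of the random rough clustering $\mathbf R_M$ given by

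$$\Pr(\mathbf R_M=R)=\prod_{x\in X}m_x(R(x)).\tag{2}$$

Let $d$ be a metric on partitions. The distributional measure $d_M(M_1,M_2)$ is the law of the set

$$\{d([C_1],[C_2]):C_1\in\mathcal C(\mathbf R_{M_1}),\ C_2\in\mathcal C(\mathbf R_{M_2})\},$$

where $\mathbf R_{M_1}$ and $\mathbf R_{M_2}$ are independent. The transport-theoretic measure $d_1^M(M_1,M_2)$ is the least expected Hausdorff distance between $[\mathbf R_{M_1}]$ and $[\mathbf R_{M_2}]$ over all couplings.

We call $M_1$ and $M_2$ **indistinguishable** if $[\mathbf R_{M_1}]$ and $[\mathbf R_{M_2}]$ have the same law, that is, if they induce the same belief function on partitions. This is weaker than the relation $\sim_e$ of [2], which holds only when both clusterings describe a single partition.

**Proposition 2.1.** *The following are equivalent:*

1. *$M_1$ and $M_2$ are indistinguishable;*
2. *$d_M(M_1,M)=d_M(M_2,M)$ for every metric $d$ and every evidential clustering $M$;*
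3. *$d_1^M(M_1,M_2)=0$ for one, equivalently every, metric $d$.*

*Proof.* The distributional measure depends on $M_1$ only through the law of $[\mathbf R_{M_1}]$, so 1 implies 2. Conversely, give distinct unordered pairs of partitions distinct distances in $[1/2,1]$. This defines a metric for which the set of distances from $[R]$ to a fixed partition determines $[R]$. Taking $M$ hard shows that 2 implies 1. Finally, 3 says that there is a coupling under which $[\mathbf R_{M_1}]=[\mathbf R_{M_2}]$ almost surely, which is equivalent to 1. □

The number of exceptional objects of $M_1=\{m^1_x\}$ and $M_2=\{m_x^2\}$ is

$$\Delta(M_1,M_2)=\min_\sigma\big|\{x: m^1_x(A)\ne m^2_x(\sigma A)\text{ for some }A\subseteq\Omega\}\big|.$$

Our aim is to bound $\Delta$ for indistinguishable pairs.

### 2.3. Identifiability of Mixtures

The closest earlier work concerns mixtures of $k$ product distributions. Allman, Matias and Rhodes [1] derived their generic identifiability from Kruskal's theorem [8]. Tahmasebi, Motahari and Maddah-Ali [12] showed that $2k-1$ variables, each separating all the components, suffice, and that $2k-2$ do not. Gordon and Schulman [5] studied when products of distinct variables span all functions of the hidden component. The splitting theorem of Lovitz and Petrov [10] needs no separation assumption, and it implies the upper bound in Theorem 4.1 below. These works allow arbitrary mixture weights, whereas a fuzzy clustering corresponds to equal weights, so sharpness needs a separate construction.

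For rough and evidential clusterings these results do not apply directly, because $[R]$ does not determine $R$ even up to relabelling. If it did, one would obtain a mixture with $k!$ components, and [10] would give a bound of order $k!$. We know of no earlier bound for either family.

## 3. Rough Clusterings

Two rough clusterings $R$ and $S$ are indistinguishable exactly when $[R]=[S]$. In this section we first prove a combinatorial lemma, and then derive the exact bounds from it.

### 3.1. A Rainbow Frobenius–König Lemma

In a $k\times k$ array, call a rectangle $I\times J$ *blocking* if $|I|+|J|=k+1$. Such a rectangle meets the graph of every bijection from rows to columns. The Frobenius–König theorem states that every set of cells with this property contains a blocking rectangle.

Suppose now that each cell holds a finite set. A collection of cells is *representable* if one can choose an element in each of its cells, all chosen elements being distinct. The next result is in the spirit of colourful Helly theorems [7], although its proof does not use them.

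**Lemma 3.1.** *Let $(D_{ij})$ be a $k\times k$ array of finite sets, $k\ge0$, in which no blocking rectangle is representable. Then there is a bijection $\sigma$ from rows to columns such that*

$$\Big|\bigcup_iD_{i\sigma(i)}\Big|\le\binom k2 .$$

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Let $I_0$ and $J_0$ be the sets of rows and columns.

Go through the cells one at a time, adding to each a new element that belongs to no other cell. At the end every rectangle would be representable. Stop just before the first addition that makes some blocking rectangle representable. The enlarged array still satisfies the hypothesis, and it suffices to prove the conclusion for it.

We may therefore assume that there are a blocking rectangle $I\times J$ and a cell $(i_0,j_0)$ in it such that the other cells of $I\times J$ have distinct representatives. Let $W$ be the set of these representatives, and put $a=|I|$ and $b=|J|$. Then $|W|=ab-1$. Since $I\times J$ is not representable, $D_{i_0j_0}\subseteq W$.

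Consider the sets $D_{ij}\setminus W$ on the two subarrays

$$(I\setminus\{i_0\})\times(J_0\setminus J)\qquad\text{and}\qquad(I_0\setminus I)\times(J\setminus\{j_0\}).$$

As $a+b=k+1$, these are square, of orders $a-1$ and $b-1$. Suppose that the first had a representable blocking rectangle $I'\times J'$, so that $|I'|+|J'|=a$. Its representatives avoid $W$, while the cells of $I'\times J$ have distinct representatives in $W$. Hence $I'\times(J\cup J')$ would be representable in the full array. This is impossible, because $|I'|+|J\cup J'|=k+1$. The same argument applies to the second subarray, with rows and columns exchanged.

The induction hypothesis thus gives a bijection in each subarray. Together with $i_0\mapsto j_0$, they form a bijection $\sigma$ satisfying

$$\Big|\bigcup_iD_{i\sigma(i)}\Big|\le ab-1+\binom{a-1}2+\binom{b-1}2=\binom{a+b-1}2=\binom k2.\qquad\square$$

### 3.2. Exact Bounds

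**Theorem 3.1.** *Let $R$ and $S$ be rough clusterings with $k$ labels.*

1. *If $[R]\subseteq[S]$, then there is $\sigma$ such that $\sigma R(x)\subseteq S(x)$ for all but at most $\binom k2$ objects.*
2. *If $[R]=[S]$, then $\Delta(R,S)\le k(k-1)$.*

*Both bounds are attained whenever $n\ge k(k-1)$.*

*Proof.* Define

$$D_{ij}=\{x:i\in R(x),\ j\notin S(x)\}.\tag{3}$$

Then $\bigcup_iD_{i\sigma(i)}$ is precisely the set of objects with $\sigma R(x)\not\subseteq S(x)$.

Suppose that a blocking rectangle $I\times J$ has distinct representatives $x_{ij}$. Put $C(x_{ij})=i$ and extend $C$ to a member of $\mathcal C(R)$. Every $\pi$ maps some $i\in I$ to some $j\in J$, and then $\pi C(x_{ij})=j\notin S(x_{ij})$. By (1), $[C]\notin[S]$. Hence, if $[R]\subseteq[S]$, Lemma 3.1 applies and gives the first claim.

If $[R]=[S]$, apply the first claim in both directions. Outside a set of at most $k(k-1)$ objects we have $\sigma R(x)\subseteq S(x)$ and $\tau S(x)\subseteq R(x)$. For these objects $|R(x)|=|S(x)|$, and so $\sigma R(x)=S(x)$.

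For sharpness, choose disjoint sets $E_1,\dots,E_k\subseteq X$ with $|E_i|=i-1$. Let $S(x)=\Omega\setminus\{i\}$ for $x\in E_i$, and $S(x)=\Omega$ elsewhere. We claim that $[S]$ contains every partition into $k$ blocks, some possibly empty. Indeed, give out the labels in the order $k,k-1,\dots,1$. When label $i$ is reached, $i$ blocks are still unlabelled and $E_i$ meets at most $i-1$ of them, so one of them can receive it.

Thus $S$ is indistinguishable from the vacuous clustering $R\equiv\Omega$, while $|S(x)|<k$ for $\binom k2$ objects. This attains the first bound. Build $S'$ in the same way on sets disjoint from all the $E_i$. Then $[S]=[S']$, and $|S(x)|\ne|S'(x)|$ for $k(k-1)$ objects. □

**Example 3.1.** *For $k=3$, the rough clustering $(\{1,3\},\{1,2\},\{1,2\},\Omega,\dots,\Omega)$ is compatible with every partition into at most three blocks. Its three constraints cannot be detected. By the first part of Theorem 3.1, constraints on four objects always can.*

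The same lemma also covers rough clusterings that are merely close. Recall that the unnormalized partition distance is $\min_\pi|\{x:\pi C_1(x)\ne C_2(x)\}|$.

**Corollary 3.1.** *Let $H$ be the Hausdorff distance between $[R]$ and $[S]$ for the unnormalized partition distance. Then*

$$H\le\Delta(R,S)\le k(k-1)+\tfrac12(k+1)^2H.$$

*Proof.* After relabelling, a hard clustering compatible with one of $R,S$ can be made compatible with the other by moving only exceptional objects. This gives the first inequality.

For the second, delete from all the sets (3) the representatives of a blocking rectangle, and repeat for as long as possible, say $h$ times. Label each deleted object by the row it represents, and extend this labelling to some $C\in\mathcal C(R)$. For every $\pi$, each of the $h$ deleted groups contains an object with $\pi C(x)\notin S(x)$. Hence $h\le H$.

Each group has at most $(k+1)^2/4$ objects. Applying Lemma 3.1 to what remains, we get $\sigma R(x)\subseteq S(x)$ for all but $\binom k2+H(k+1)^2/4$ objects. We conclude by exchanging $R$ and $S$, as in Theorem 3.1. □

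## 4. Fuzzy Clusterings

The probabilities visible in a random partition involve each object at most once. We therefore need to build indicator functions from products of *distinct* variables. The following lemma does this. Its case $t=1$ is close to arguments in [5, 10], and the general case is needed in Section 5.

**Lemma 4.1.** *Let $P$ be a finite nonempty set, $(z_y)_{y\in Y}$ a finite family of real functions on $P$, and $t\ge1$ an integer. There is $E\subseteq Y$, with $|E|\le\max\{0,\,t(|P|-1)-1\}$, that has the following property.*

*Put two points of $P$ in the same class if every $z_y$ with $y\notin E$ takes the same value at both. Then for any classes $c_1,\dots,c_t$, not necessarily distinct, there are disjoint sets $W_1,\dots,W_t\subseteq Y\setminus E$ such that the indicator of $c_s$ is a linear combination of the products $\prod_{y\in B}z_y$, $B\subseteq W_s$.*

*Proof.* Start with $E=\emptyset$. Given classes $c_1,\dots,c_t$, consider all pairs $(s,c)$ where $c\ne c_s$ is a class. Say that $y\notin E$ *serves* $(s,c)$ if $z_y(c)\ne z_y(c_s)$. If the pairs can be served by distinct indices $y(s,c)$, then

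$$\prod_{c\ne c_s}\big(z_{y(s,c)}-z_{y(s,c)}(c)\big)$$

is a nonzero multiple of the indicator of $c_s$, and we can take $W_s=\{y(s,c):c\neq c_s\}$.

Suppose that this fails for some choice of classes. By Hall's theorem (Appendix A), some nonempty set $Z$ of pairs is served by fewer than $|Z|$ indices in total. Some $s$ occurs in $r\ge|Z|/t$ pairs of $Z$. Add to $E$ all the indices serving $Z$, of which there are at most $tr-1$. Then $r$ classes merge with $c_s$, so the number of classes drops by at least $r$.

Repeat this step for as long as it applies. The values of $r$ add up to at most $|P|-1$, so the process stops with the stated bound. □

**Theorem 4.1.** *If two fuzzy clusterings with $k$ labels are indistinguishable, then $\Delta\le2k-2$. The bound is attained, with all membership degrees positive, whenever $n\ge2k-2$.*

*Proof.* We first show that $\{\mu^1_x\}$ and $\{\mu^2_x\}$ are indistinguishable if and only if

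$$\sum_{i\in\Omega}\prod_{x\in B}\mu^1_x(i)=\sum_{i\in\Omega}\prod_{x\in B}\mu^2_x(i)\qquad\text{for all }B\subseteq X.\tag{4}$$

For $B=\emptyset$ both sides equal $k$. Otherwise, each side is the probability that $B$ lies within one cluster, so (4) is necessary. Multiplying these probabilities over the blocks of a partition gives the probability that the random partition is at least as coarse as it. By Möbius inversion, (4) is also sufficient.

*Upper bound.* Apply Lemma 4.1 with $P=\{1,2\}\times\Omega$, $z_x(\epsilon,i)=\mu_x^\epsilon(i)$ and $t=1$. This gives $|E|\le2k-2$. Taking linear combinations of (4), we find that each class contains as many points $(1,i)$ as points $(2,j)$. Matching them within classes yields $\sigma$ such that $\mu^1_x(i)=\mu_x^2(\sigma i)$ for all $i$ and all $x\notin E$.

*Sharpness.* Let $T$ be the Chebyshev polynomial defined by $T(\cos\omega)=\cos k\omega$. Its derivative has the roots $\xi_l=\cos(l\pi/k)$, $1\le l\le k-1$, at which $T=\pm1$. For $-1<a<1$, the polynomial $T-a$ has $k$ distinct real roots $r_1(a),\dots,r_k(a)$. Put

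$$\phi_l(z)=\frac1{z-\xi_l}\quad(1\le l\le k-1),\qquad\phi_l(z)=z\quad(k\le l\le2k-2).$$

For $B\subseteq\{1,\dots,2k-2\}$, the function $p=T'\prod_{l\in B}\phi_l$ is a polynomial of degree at most $2k-2$. Write $p=uT+v$ with $\deg u\le k-2$ and $\deg v\le k-1$. At the roots of $T-a$ we have $p=au+v$. By Lagrange interpolation,

$$\sum_i\prod_{l\in B}\phi_l(r_i(a))=\sum_i\frac{(au+v)(r_i(a))}{T'(r_i(a))}\tag{5}$$

equals the coefficient of $z^{k-1}$ in $au+v$, divided by the leading coefficient of $T$. Since $\deg u\le k-2$, this does not depend on $a$. In particular, neither does $\bar\phi_l=\frac1k\sum_i\phi_l(r_i(a))$.

For $a\in\{0,1/2\}$ and a small $\eta>0$, define a fuzzy clustering by

$$\mu^a_{x_l}(i)=\tfrac1k+\eta\big(\phi_l(r_i(a))-\bar\phi_l\big),\qquad1\le l\le2k-2,$$

giving uniform memberships to all other objects. Expanding the products and using (5) shows that these two clusterings satisfy (4). Each $\phi_l$ is injective, and $T$ and $T-1/2$ have no common root. Hence the two membership vectors of $x_l$ have no value in common, and $\Delta=2k-2$. □

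## 5. Evidential and Possibilistic Clusterings

In the general case, the two sources of information loss seen so far occur together. In Section 5.1 we use Theorem 3.1 to restore the labels, up to a random permutation. Upper and lower bounds are then proved in Sections 5.2 and 5.3.

### 5.1. Restoring the Labels

The idea is to set aside a few objects as anchors, and to read the labels of the other objects by testing which groups of anchors they can join.

**Lemma 5.1.** *Let $M_1$ and $M_2$ be indistinguishable. There are a set $Y\subseteq X$ with $|X\setminus Y|\le2k^4$, and probability distributions $\alpha_1,\alpha_2$ on permutations, such that for all families $(A_y)_{y\in Y}$ of subsets of $\Omega$,*

$$\sum_\sigma\alpha_1(\sigma)\prod_{y\in Y}m^1_y(\sigma A_y)=\sum_\sigma\alpha_2(\sigma)\prod_{y\in Y}m^2_y(\sigma A_y).\tag{6}$$

*Proof.* Write $u=k(k-1)$ and $\mathbf R_\epsilon=\mathbf R_{M_\epsilon}$.

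*Step 1: choosing anchors.* There are $2u$ triples $(\epsilon,i,j)$ with $\epsilon\in\{1,2\}$ and $i\ne j$ in $\Omega$. An object $x$ *witnesses* such a triple if some focal set of $m_x^\epsilon$ contains $i$ but not $j$. Start with $X'=X$, and call a triple *live* if it has a witness in $X'$.

We try to give each live triple $u+1$ witnesses in $X'$, all distinct. If this is impossible, Hall's theorem provides a nonempty set $Z$ of live triples with fewer than $(u+1)|Z|$ witnesses in $X'$ in total. We delete these witnesses from $X'$, so that the triples in $Z$ cease to be live, and try again.

When the attempt succeeds, call the chosen witnesses the *anchors* of their triples. Let $W$ be the set of all anchors, and put $Y=X'\setminus W$. Each triple accounts for at most $u+1$ deleted objects or anchors. Therefore $|X\setminus Y|\le2u(u+1)\le2k^4$.

Write $i\preceq_\epsilon j$ if, for every $x\in X'$, each focal set of $m_x^\epsilon$ that contains $i$ also contains $j$. This is a preorder, and $i\not\preceq_\epsilon j$ holds exactly when $(\epsilon,i,j)$ is live. By symmetry, we may assume that at least as many live triples have $\epsilon=1$ as have $\epsilon=2$.

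Choose a rough clustering $R$ on $W$, with every $R(x)$ focal for $m^1_x$, and a hard clustering $C\in\mathcal C(R)$, such that

$$C(x)=i\quad\text{and}\quad j\notin R(x)\qquad\text{whenever $x$ is an anchor of }(1,i,j).$$

The event $\mathcal E_\epsilon=\{[\mathbf R_\epsilon|_W]=[R]\}$ has positive probability for $\epsilon=1$. By indistinguishability, it has the same probability for $\epsilon=2$.

*Step 2: the anchors fix the labels.* Fix $\epsilon$, and let $S$ be a possible value of $\mathbf R_\epsilon|_W$ with $[S]=[R]$. By Theorem 3.1, there is $\sigma=\sigma_S$ such that $S(x)=\sigma R(x)$ for all but at most $u$ anchors. We claim that

$$\pi C\in\mathcal C(S)\quad\Longrightarrow\quad\sigma(i)\preceq_\epsilon\pi(i)\preceq_\epsilon\sigma(i)\ \text{ for all }i.\tag{7}$$

Suppose that $i\not\preceq_1j$. One of the $u+1$ anchors $x$ of $(1,i,j)$ satisfies $S(x)=\sigma R(x)$. For this anchor, $\sigma(i)\in S(x)$ and $\sigma(j)\notin S(x)$. This has two consequences.

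First, $S(x)$ is focal for $m_x^\epsilon$ and $x\in X'$, so $\sigma(i)\not\preceq_\epsilon\sigma(j)$. Thus $\sigma$ maps the unrelated ordered pairs of $\preceq_1$ injectively into those of $\preceq_\epsilon$. By our counting assumption this map is onto, so $\sigma$ is an isomorphism from $\preceq_1$ to $\preceq_\epsilon$.

Second, if $\pi C\in\mathcal C(S)$, then $\pi(i)\in S(x)$, and so $\pi(i)\ne\sigma(j)$. As this holds whenever $i\not\preceq_1j$, the permutation $\theta=\sigma^{-1}\pi$ satisfies $i\preceq_1\theta(i)$ for all $i$. Following the cycle of $\theta$ through $i$ also gives $\theta(i)\preceq_1i$. Applying the isomorphism $\sigma$ proves (7).

*Step 3: reading the other objects.* For $y\in Y$ and $i\in\Omega$, let $C_{y,i}$ extend $C$ by $y\mapsto i$. Define

$$L_\epsilon(y)=\big\{i:[C_{y,i}]\in[\mathbf R_\epsilon|_{W\cup\{y\}}]\big\}.$$

The event $\mathcal E_\epsilon$ and the family $L_\epsilon$ are obtained from $[\mathbf R_\epsilon]$ by rules that do not depend on $\epsilon$. Hence the law of $L_\epsilon$ given $\mathcal E_\epsilon$ is the same for $\epsilon=1$ and $\epsilon=2$.

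Condition on $\mathbf R_\epsilon|_W=S$, with $S$ as in Step 2. By (1), $i\in L_\epsilon(y)$ if and only if some $\pi$ satisfies both $\pi C\in\mathcal C(S)$ and $\pi(i)\in\mathbf R_\epsilon(y)$. The first condition holds for at least one $\pi$, because $[C]\in[R]=[S]$. For any such $\pi$, (7) shows that the second condition is equivalent to $\sigma_S(i)\in\mathbf R_\epsilon(y)$. Therefore

$$L_\epsilon(y)=\sigma_S^{-1}\mathbf R_\epsilon(y)\qquad\text{for all }y\in Y.$$

The sets $\mathbf R_\epsilon(y)$, $y\in Y$, are independent of one another and of $\mathbf R_\epsilon|_W$. So (6) holds, with $\alpha_\epsilon$ the law of $\sigma_S$ given $\mathcal E_\epsilon$. □

### 5.2. Upper Bounds

**Theorem 5.1.** *Let $M_1$ and $M_2$ be indistinguishable evidential clusterings with $k$ labels.*

1. *If each has at most $f$ focal sets, then $\Delta(M_1,M_2)\le2k^4+2f\log_2(2\cdot k!)$.*
2. *There is $\tau$ such that $pl^1_x=pl^2_x\circ\tau$ for all but at most $2k^4+2k\log_2(2\cdot k!)$ objects. In particular, this number bounds $\Delta(M_1,M_2)$ if both clusterings are possibilistic.*

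*Proof.* Take $Y,\alpha_1,\alpha_2$ from Lemma 5.1. For the first claim, put $Q=2^\Omega$ and $h_y^\epsilon=m_y^\epsilon$. For the second, put $Q=\Omega$ and $h^\epsilon_y=pl_y^\epsilon$. In both cases, summing (6) over suitable sets $A_y$ gives

$$\sum_\sigma\alpha_1(\sigma)\prod_{y\in B}h^1_y(\sigma q_y)=\sum_\sigma\alpha_2(\sigma)\prod_{y\in B}h^2_y(\sigma q_y)\tag{8}$$

for all $B\subseteq Y$ and all $q_y\in Q$.

Let $P\subseteq\mathbb R^Y$ be the set of vectors $(h_y^\epsilon(q))_{y\in Y}$, for $\epsilon\in\{1,2\}$ and $q\in Q$. In the first case $|P|\le2f+1$, since non-focal sets give the zero vector. In the second case $|P|\le2k$.

Apply Lemma 4.1 to the coordinate functions on $P$, with $t=\lfloor\log_2(2\cdot k!)\rfloor$. We obtain $E\subseteq Y$ of size at most $2ft$ or $2kt$, respectively. Let $\chi_\epsilon(q)$ denote the class of $(h_y^\epsilon(q))_{y\in Y}$.

It suffices to find $\sigma,\sigma'$ with $\chi_1\circ\sigma=\chi_2\circ\sigma'$. Indeed, $\tau=\sigma'\sigma^{-1}$ then satisfies $h^1_y(q)=h^2_y(\tau q)$ for all $q\in Q$ and $y\in Y\setminus E$.

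Suppose that there is no such pair. For a map $v$ from $Q$ to the set of classes, put

$$w(v)=\sum_{\sigma:\,\chi_1\circ\sigma=v}\alpha_1(\sigma)-\sum_{\sigma:\,\chi_2\circ\sigma=v}\alpha_2(\sigma).$$

No cancellation occurs, so the support $\mathcal V$ of $w$ is nonempty. It has at most $2\cdot k!$ elements.

We isolate one member of $\mathcal V$ by a standard halving argument. While at least two maps remain, choose $q$ at which they do not all agree, and keep those taking the rarest of the values that occur at $q$. Each step keeps at least one map and at most half of them. Hence there are $v^*\in\mathcal V$ and $q_1,\dots,q_t\in Q$ such that no other member of $\mathcal V$ agrees with $v^*$ at all the $q_s$. With $c_s=v^*(q_s)$, this gives

$$w(v^*)=\sum_\sigma\alpha_1(\sigma)\prod_{s=1}^t\mathbf 1[\chi_1(\sigma q_s)=c_s]-\sum_\sigma\alpha_2(\sigma)\prod_{s=1}^t\mathbf 1[\chi_2(\sigma q_s)=c_s].\tag{9}$$

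By Lemma 4.1, there are disjoint sets $W_1,\dots,W_t$, and coefficients $\lambda_{s,B}$ independent of $\epsilon$ and $q$, such that

$$\mathbf 1[\chi_\epsilon(q)=c_s]=\sum_{B\subseteq W_s}\lambda_{s,B}\prod_{y\in B}h^\epsilon_y(q).$$

Substitute this into (9) and expand. Since the $W_s$ are disjoint, no object occurs twice in any product. The terms therefore cancel in pairs by (8), applied with $q_y=q_s$ for $y\in W_s$. Thus $w(v^*)=0$, a contradiction. □

Since $f<2^k$, the first claim bounds $\Delta$ by $O(2^kk\log k)$ for every indistinguishable pair. If the focal sets are restricted to singletons, pairs and $\Omega$, the bound is $O(k^4)$.

As a consequence, take any label-invariant score of a mass function with values in $[0,1]$, such as a normalized measure of ambiguity. For fixed $k$, its average over the objects is determined by the distributional measures up to an error of $O(1/n)$.

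### 5.3. Lower Bounds

The dependence on $f$ in Theorem 5.1 cannot be removed. The reason is that a permutation of few labels can move a *set* of labels along a very long cycle. We combine this with the classical fact that an average over $N$ equally spaced angles is exact for trigonometric polynomials of degree less than $N$.

**Theorem 5.2.** *Let $N\ge2$ be the order of a permutation of $\Omega$, and let $n\ge N-1$. There are indistinguishable evidential clusterings, each with at most $N$ focal sets, for which $\Delta=N-1$.*

*Proof.* Let $\theta$ have order $N$, and let $A$ contain exactly one element of each cycle of $\theta$. The sets $A_r=\theta^rA$, $r\in\mathbb Z_N$, are distinct. For $\delta\in\mathbb R$, define $M^\delta$ by

$$m^\delta_{x_l}(A_r)=\frac{1+\cos(2\pi r/N+\delta)}N,\qquad1\le l\le N-1,$$

and by $m_x^\delta(A_r)=1/N$ for all other objects.

Let $U$ be uniform on $\mathbb Z_N$ and independent of $\mathbf R=\mathbf R_{M^\delta}$. For any $r_1,\dots,r_n\in\mathbb Z_N$,

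$$\Pr\big(\theta^{-U}\mathbf R(x_l)=A_{r_l}\text{ for all }l\big)=N^{-n}\cdot\frac1N\sum_{s\in\mathbb Z_N}\psi\Big(\frac{2\pi s}N+\delta\Big),$$

where $\psi(\omega)=\prod_{l=1}^{N-1}\big(1+\cos(2\pi r_l/N+\omega)\big)$. This trigonometric polynomial has degree at most $N-1$. The average is therefore its constant term, whatever the value of $\delta$. Since $[\theta^{-U}\mathbf R]=[\mathbf R]$, all the $M^\delta$ are indistinguishable.

For $l\le N-1$, the largest mass of $x_l$ equals $2/N$ when $\delta=0$, and is smaller when $\delta=\pi/N$. These $N-1$ objects are thus exceptional under every relabelling, while the other objects agree. □

**Corollary 5.1.** *Let $\Delta^*(k,f)$ be the largest value of $\Delta$, over all $n$, among indistinguishable pairs with $k$ labels and at most $f$ focal sets each. If $1\le f\le g(k)$, then*

$$f/k-1\le\Delta^*(k,f)\le2k^4+2f\log_2(2\cdot k!).$$

*Moreover, $\Delta^*(k,g(k))\ge g(k)-1$, which exceeds every polynomial in $k$ for large $k$.*

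*Proof.* Starting from the identity, insert one at a time the cycles of a permutation of order $g(k)$. Each insertion multiplies the order by at most $k$, so some order $N$ lies in $(f/k,f]$. If $N=1$, the lower bound is trivial. Otherwise, apply Theorem 5.2. The upper bound is Theorem 5.1, and the last claim is Theorem 5.2 with $N=g(k)$. □

**Example 5.1.** *With $k=19$ labels, cycles of lengths $3,4,5,7$ give $N=420$. Two indistinguishable evidential clusterings can then differ on $419$ objects, against at most $342$ for rough clusterings and $36$ for fuzzy ones.*

Finally, [2] also allows a possibilistic clustering to be represented by combining its possibility degrees $\mu_x(i)$ with a t-norm, instead of through (2). With the minimum t-norm, the possibility of a partition $[C]$ is $\max_\pi\min_x\mu_x(\pi C(x))$. For this representation, no bound independent of $n$ exists.

**Proposition 5.1.** *For every $k\ge3$ and every $n$, there are two normalized possibilistic clusterings that induce the same possibility distribution on partitions under the minimum t-norm, and that differ on all $n$ objects under every relabelling.*

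*Proof.* Choose $0<b_1<a_1<b_2<\dots<b_n<a_n<1$, and put

$$\mu_{x_l}=(a_l,a_l,1,0,\dots,0),\qquad\nu_{x_l}=(a_l,b_l,1,0,\dots,0).$$

For no $l$ is one of these vectors a permutation of the other. Since $\nu\le\mu$, no partition is more possible under $\nu$ than under $\mu$.

Conversely, let $C$ satisfy $\min_x\mu_x(C(x))>0$, so that it uses only the labels $1,2,3$. If it uses only label $3$, it has possibility $1$ in both cases. Otherwise, let $l$ be the least index with $C(x_l)\in\{1,2\}$, so that $\min_x\mu_x(C(x))=a_l$. Exchanging the labels $1$ and $2$ if necessary, assume that $C(x_l)=1$. Every later object has degree at least $b_{l+1}>a_l$ under $\nu$. Hence $\min_x\nu_x(C(x))=a_l$ as well. □

## 6. Conclusion

We have studied how much of a soft clustering is retained by the belief function that it induces on partitions. Under the product representation, everything is retained except the names of the clusters and the descriptions of a bounded number of objects. In the worst case, this number is exactly $2k-2$ for fuzzy clusterings and exactly $k(k-1)$ for rough clusterings. For evidential clusterings it is superpolynomial but at most exponential in $k$. The two representations available for possibilistic clusterings behave differently: the loss is polynomial in $k$ under the product of mass functions, whereas for $k\geq 3$ it can affect every object under the minimum t-norm.

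Three problems remain open: 1) locating the worst case for unrestricted evidential clusterings between $g(k)-1$ and $O(2^kk\log k)$; 2) deciding whether the bound for consonant mass functions can be lowered from $O(k^4)$ to $O(k^2)$; 3) finding the best coefficient of $H$ in Corollary 3.1.

## A. Distinct Representatives

Let $(V_a)_{a\in\mathcal A}$ be a finite family of finite sets. Hall's theorem [6] states that one can choose an element in each $V_a$, all chosen elements being distinct, if and only if $|\bigcup_{a\in Z}V_a|\ge|Z|$ for every $Z\subseteq\mathcal A$. This form is used in Lemma 4.1.

Applying it to $r$ copies of each set gives the form used in Lemma 5.1. One can choose $r$ elements in each $V_a$, all distinct, if and only if $|\bigcup_{a\in Z}V_a|\ge r|Z|$ for every $Z\subseteq\mathcal A$.
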